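\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}

\title{The Price of Misspecification in Profile Likelihood Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flynn and Perry showed that profile likelihood biclustering stays consistent
when the likelihood is wrong. We determine how much of this robustness extends
to error rates and exact recovery. We treat block models with fixed numbers of
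classes, proportional dimensions, and independent entries from a class of
exponential families that includes Gaussian, Poisson, negative binomial, gamma
and sparse Bernoulli data. For every smooth criterion with positive curvature,
we find the exact error exponent and the exact recovery threshold of the global
maximizer. Unlike the correctly specified exponent, it is not always decided by
testing one label at a time, because a single entry can mislabel its row and its
column together. With negative binomial counts and the Poisson criterion, the
truth can be a strict local maximum while the global maximizer gets $n^{0.99}$
labels of an $n\times n$ matrix wrong. We then show that, over models with means
in a given interval, the worst-case loss in the exponent is a factor between
$(1+R)^2/(4R)$ and $R$. Here $R$ is the ratio of the extreme values of the
criterion's curvature times the variance function. Neither bound can be improved
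in general. For least squares on Poisson or sparse binary data with $R\ge15$,
the factor is exactly $(1+R)^2/(4R)$.
\end{abstract}

\section{Introduction}

Consider an $m\times n$ data matrix $X=[X_{ij}]$ whose rows and columns fall
into unknown classes, with the mean of an entry determined by the class of its
row and the class of its column. The entry might record whether a customer
bought a product, or count the reads of a gene in a cell. To recover the classes
by likelihood one has to choose a distribution for the entries, and the choice
is often wrong. Binary data are fitted by least squares, and overdispersed
counts are fitted as if they were Poisson.

Flynn and Perry \cite{FP} proved a reassuring theorem about this practice. Any
smooth function $f$ with $f''>0$ defines a profile likelihood criterion, and
under moment conditions its maximizer mislabels a vanishing proportion of the
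rows and columns, whether or not $f$ matches the data. Their conclusion is the
same for all $f$. We ask whether it can be strengthened to say that all $f$ have
the same error exponent, or the same threshold for recovering every label. It
cannot, and we measure the shortfall. Throughout, the numbers of classes are
fixed, $m$ and $n$ are proportional, and the entries are independent. They come
from an infinitely divisible exponential family with a regular tail, or are
sparse Bernoulli variables; Section~\ref{S:assumptions} gives the details. Their
means are of order $\rho$, and $\rho n\to\infty$.

Our first contribution is the exact error exponent. The global maximizer
mislabels $n\exp\{-\rho n(I_f+o(1))\}$ rows and columns on average, for an
explicit constant $I_f$, and exact recovery has a sharp threshold at
$\rho nI_f=\log n$. One would expect $I_f$ to be the exponent for classifying a
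single row or column when all other labels are known. This is true for the
correct likelihood, and for any $f$ with Gaussian or Poisson data. In general it
is false. There is a second term, coming from a row and a column that are
mislabelled together because of the entry they share. For negative binomial data
and the Poisson criterion, this term can be smaller than the first by an
arbitrarily large factor.

Our second contribution compares $I_f$ with the exponent $I_*$ of the correct
likelihood. Let $V$ be the variance function of the data, and let $R$ be the
ratio of the largest to the smallest value of $f''V$ on an interval of means.
For every $f$ and every family in our class,
\[
  \frac{(1+R)^2}{4R}\;\le\;\sup\frac{I_*}{I_f}\;\le\;R,
\]
where the supremum is over block models with means in the interval. Least
squares on Poisson or sparse binary data attains the lower bound when $R\ge15$.
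Suitable criteria on negative binomial data approach the upper bound.

The analysis of profile likelihood for block models began with Bickel and Chen
\cite{BC}, and the criteria considered here also appear in the Bregman
co-clustering of Banerjee et al.\ \cite{BDGMM}. The best achievable performance
is by now well understood. Exact recovery thresholds were found by Abbe,
Bandeira and Hall \cite{ABH}, Mossel, Neeman and Sly \cite{MNS}, and Abbe and
Sandon \cite{AS}. Optimal error exponents were found by Zhang and Zhou
\cite{ZZ} for binary networks; by Yun and Proutiere \cite{YP} and Xu, Jog and
Loh \cite{XJL} for labelled and weighted networks; and by Zhou and Amini
\cite{ZA} for bipartite networks. Dreveton, Fernandes and Figueiredo \cite{DFF}
treat exponential families with the matching Bregman divergence, and Liu, Wang
and Yue \cite{LWY} attain the optimal exponent by variational EM. In these works
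the answer is given by a test of one label, and our $I_*$ is the Chernoff
information of that test.

Less is known about what a mismatched procedure loses. The closest work we know
is that of Dhara et al.\ \cite{DGMS}, who show that certain spectral methods
miss the threshold in censored block models because they weight the observations
wrongly. Mismatched tests between two fixed hypotheses are studied by Boroumand
and Guill\'en i F\`abregas \cite{BG}, and the first term of $I_f$ is an exponent
of that kind. The constant $(1+R)^2/(4R)$ is Kantorovich's, familiar as the cost
in variance of using wrong weights in an average \cite{Tukey}; our lower bound
transfers that calculation to block models. To our knowledge the exponent of the
global maximizer, its second term, and the upper bounds on $I_*/I_f$ are new.

Section~\ref{S:setup} sets up the problem, and Section~\ref{S:heuristic}
explains informally where the exponent comes from. Section~\ref{S:results}
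states the assumptions and the main theorems. Section~\ref{S:applications}
applies them to least squares and to the Poisson criterion, and
Section~\ref{S:discussion} concludes. The proofs of the theorems are in
Appendix~\ref{A:proofs}.

\section{Model and criterion functions}\label{S:setup}

Row $i$ has class $c_i\in\{1,\dots,K\}$ and column $j$ has class
$d_j\in\{1,\dots,L\}$. There are a fixed matrix $M_0=[\mu_{ab}]$ and a scale
$\rho=\rho_n$ such that $\E X_{ij}=\rho\,\mu_{c_id_j}$. We write
\[
  \nu=\rho n .
\]
For a sparse network, $\nu$ is the order of the expected degree.

Given row labels $g$ and column labels $h$, let $\hat p_k$ and $\hat q_l$ be the
label proportions, and let $\bar X_{kl}$ be the average of the entries with
labels $(k,l)$. The criterion of \cite{FP} is
\begin{equation}\label{E:F}
  F(g,h)=\sum_{k,l}\hat p_k\,\hat q_l\,f(\rho^{-1}\bar X_{kl}),
\end{equation}
with $f$ convex. Least squares corresponds to $f(\mu)=\mu^2/2$, and the Poisson
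criterion to $f(\mu)=\mu\log\mu-\mu$. For these two the maximizer does not
depend on $\rho$. Let $(\hat g,\hat h)$ be any maximizer of $F$ over the set
$\cJ_\varepsilon$ of labellings whose proportions all exceed $\varepsilon$. Let
$N$ be the total number of rows and columns that it mislabels, minimized over
permutations of the row labels and of the column labels.

To describe the data, let $\psi$ be the cumulant function of a nondegenerate,
infinitely divisible natural exponential family. We take its natural parameter
space to be an open interval $\Theta=(-\infty,\theta_+)$ with
$\theta_+\le\infty$, and set $\psi=\infty$ outside $\Theta$. If $\theta_+$ is
finite, then $\psi(\theta)\to\infty$ as $\theta\uparrow\theta_+$. Write
$\theta(\mu)=(\psi')^{-1}(\mu)$, $\theta_{ab}=\theta(\mu_{ab})$ and
$V(\mu)=\psi''(\theta(\mu))$. An entry in block $(a,b)$ satisfies
\begin{equation}\label{E:cgf}
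  \log\E e^{tX_{ij}}=\rho\,\{\psi(\theta_{ab}+t)-\psi(\theta_{ab})\}.
\end{equation}
The main examples are the following.
\begin{center}
\begin{tabular}{llll}
\hline
Distribution of an entry & $\psi(\theta)$ & $\theta_+$ & $V(\mu)$\\
\hline
Gaussian with variance $\rho$ & $\theta^2/2$ & $\infty$ & $1$\\
Poisson & $e^\theta$ & $\infty$ & $\mu$\\
Negative binomial with size $\rho$ & $-\log(1-e^\theta)$ & $0$ & $\mu+\mu^2$\\
Gamma with shape $\rho$ & $-\log(-\theta)$ & $0$ & $\mu^2$\\
\hline
\end{tabular}
\end{center}
The criterion is correctly specified when $f$ is the convex conjugate $\psi^*$.

\section{Heuristic derivation}\label{S:heuristic}

This section defines the exponent and motivates it. The proofs use its
definitions but not its informal reasoning.

Put $\beta(\mu)=\mu f'(\mu)-f(\mu)$. Near the true labelling we can replace $f$
by its tangents. An entry placed in a block with mean parameter $\mu$ then adds
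$f'(\mu)X_{ij}-\rho\beta(\mu)$ to $\rho mnF$. Suppose that its true parameter is
$\lambda$, and let $G$ be the gain from moving it to a block with parameter
$\mu$. By \eqref{E:cgf}, $\E e^{sG}=e^{-\rho\phi(s;\lambda,\mu)}$, where
\begin{equation}\label{E:phi}
  \phi(s;\lambda,\mu)=s\{\beta(\mu)-\beta(\lambda)\}
  -\psi\bigl(\theta(\lambda)+s\{f'(\mu)-f'(\lambda)\}\bigr)
  +\psi(\theta(\lambda)).
\end{equation}

Say that a row of class $a$ labelled $a'\ne a$ has \emph{type} $\sigma=(a,a')$,
and that a column of class $b$ labelled $b'\ne b$ has type $\tau=(b,b')$. Let
$p$ and $q$ be the limiting class proportions and let $\gamma=\lim n/m$. Summing
along a row or a column gives
\[
  \phi_\sigma(s)=\sum_bq_b\,\phi(s;\mu_{ab},\mu_{a'b}),\qquad
  \phi_\tau(s)=\gamma^{-1}\sum_ap_a\,\phi(s;\mu_{ab},\mu_{ab'}).
\]
Chernoff's bound suggests that changing one label is profitable with probability
about $e^{-\nu I_1}$, where
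\[
  I_1=\min\Bigl\{\min_\sigma\sup_{s\ge0}\phi_\sigma(s),\;
                 \min_\tau\sup_{s\ge0}\phi_\tau(s)\Bigr\}.
\]

Now change a row and a column together. Their gains nearly add, so the relevant
function is $\phi_\sigma+\phi_\tau$. However, their shared entry moves from
block $(a,b)$ to block $(a',b')$, which neither change achieves alone. Its gain
has a finite moment generating function only for $s$ below
\[
  s_{\sigma\tau}=
  \frac{\theta_+-\theta_{ab}}{\{f'(\mu_{a'b'})-f'(\mu_{ab})\}_+},
\]
which we read as $\infty$ if $\theta_+=\infty$ or the denominator vanishes. If
$s_{\sigma\tau}$ is small, then one entry of order $\nu$ is a cheap way to pay
for both changes. This leads to
\begin{equation}\label{E:If}
  I_2=\min_{\sigma,\tau}\ \sup_{0\le s<s_{\sigma\tau}}
      \{\phi_\sigma(s)+\phi_\tau(s)\},
  \qquad I_f=\min\{I_1,I_2\}.
\end{equation}
There are of order $n^2$ pairs, but the probability of a large entry carries a
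factor $\rho$. Pairs are therefore counted with weight $n\nu$, which on the
exponential scale is the same as the weight of single labels. The proof shows
that no larger group of errors matters.

\section{Rigorous results}\label{S:results}

\subsection{Assumptions}\label{S:assumptions}

\begin{enumerate}
\item[(A1)] The numbers $K,L\ge2$ and the matrix $M_0$ are fixed. The rows of
$M_0$ are distinct, and so are its columns. Its entries lie in a compact
interval $\cM\subset\psi'(\Theta)$.

\item[(A2)] The class proportions converge to $p$ and $q$, and
$0<\varepsilon<\min_{a,b}\{p_a,q_b\}$. Also $n/m\to\gamma\in(0,\infty)$,
$\rho\le1$ and $\nu\to\infty$.

\item[(A3)] The entries are independent. Either they satisfy \eqref{E:cgf}, or
they are Bernoulli variables and $\rho\to0$. In the Bernoulli case we take
$\psi(\theta)=e^\theta$.

\item[(A4)] If $\theta_+<\infty$, then for each $x>0$ the entries of block
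$(a,b)$ satisfy
\[
  \Pr(X_{ij}\ge x\nu)\ge\rho\exp\{-(\theta_+-\theta_{ab})x\nu-o(\nu)\}.
\]

\item[(A5)] The function $f$ is finite and convex on an interval that almost
surely contains every $X_{ij}/\rho$. On a neighbourhood of $\cM$ it is twice
continuously differentiable, with $f''>0$.
\end{enumerate}

Condition (A4) is vacuous for Gaussian, Poisson and Bernoulli data. It holds for
negative binomial data, since
$\Pr(X_{ij}=k)\ge(\rho/k)(1-e^{\theta_{ab}})e^{k\theta_{ab}}$ for $k\ge1$. It
holds for gamma data, since $1/\Gamma(\rho)\ge\rho$. We do not assume the
Lindeberg condition of \cite{FP}, which fails for these last two families when
$\nu$ is of order $\log n$.

\subsection{The error exponent}

\begin{theorem}\label{T:exponent}
Assume (A1)--(A5). Then $0<I_f<\infty$ and
\begin{equation}\label{E:rate}
  \E N=n\exp\{-\nu(I_f+o(1))\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\liminf\nu I_f/\log n>1$, then $\Pr(N=0)\to1$.
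\item[(b)] If $\limsup\nu I_f/\log n<1$, then $\Pr(N=0)\to0$ and
$N=n\exp\{-\nu(I_f+o_P(1))\}$.
\item[(c)] If $\liminf\nu I_1/\log n>1$, then with probability tending to one,
changing any one label of $(c,d)$ strictly decreases $F$.
\end{enumerate}
If $\theta_+=\infty$, then $I_f=I_1$.
\end{theorem}

\subsection{The price of misspecification}

We use a star for quantities computed with $f=\psi^*$. In that case
\[
  \phi^*(t;\lambda,\mu)=(1-t)\psi(\theta(\lambda))+t\psi(\theta(\mu))
  -\psi\bigl((1-t)\theta(\lambda)+t\theta(\mu)\bigr).
\]
Appendix~\ref{A:price} shows that the resulting exponent $I_*$ equals $I_1^*$,
the smallest Chernoff information between two row classes or two column classes.
Fix the family and the interval $\cM$, and define
\[
  \Pi(f)=\sup\frac{I_*}{I_f},\qquad
  R=\frac{\max_{\cM}f''V}{\min_{\cM}f''V},
\]
where the supremum is over all $K,L,M_0,p,q,\gamma$ allowed by (A1) and (A2). By
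Theorem~\ref{T:exponent}, $\Pi(f)$ is the worst-case factor by which the use of
$f$ raises the value of $\rho$ needed for exact recovery.

\begin{theorem}\label{T:price}
For every family in Section~\ref{S:setup} and every $f$ satisfying (A5),
\[
  \frac{(1+R)^2}{4R}\le\Pi(f)\le R .
\]
The lower bound holds already with $K=L=2$. Further, given $R>1$ and $\xi>0$,
there are an interval $\cM$ and a criterion $f$ for negative binomial data that
have this value of $R$ and satisfy $\Pi(f)>R-\xi$.
\end{theorem}

In particular, $\Pi(f)=1$ if and only if $f$ agrees on $\cM$ with a positive
multiple of $\psi^*$ plus an affine function. For every $f$, the price is within
a factor of four of $R$.

\section{Applications}\label{S:applications}

\subsection{Least squares on counts and binary data}

One experiment in \cite{FP} applies least squares to Poisson data. Here
$f''V=\mu$, so $R$ is the ratio of the endpoints of $\cM$.

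\begin{theorem}\label{T:ls}
Let the data be Poisson or sparse Bernoulli, let $f(\mu)=\mu^2/2$, and let
$\cM=[\mu_-,\mu_+]$ with $R=\mu_+/\mu_-\ge15$. Then $\Pi(f)=(1+R)^2/(4R)$.
\end{theorem}

No choice of $f$ is safe for both continuous data and counts.

\begin{corollary}
Let $\cM=[\mu_-,\mu_+]\subset(0,\infty)$ and $r=\mu_+/\mu_-$. Every $f$ that
satisfies (A5) for both Gaussian and Poisson data has $\Pi(f)\ge\sqrt r/4$ for
at least one of them. The choice $f(\mu)=|\mu|^{3/2}$ has $\Pi(f)\le\sqrt r$ for
both.
\end{corollary}

\begin{proof}
The two values of $R$ are at least $f''(\mu_-)/f''(\mu_+)$ and
$rf''(\mu_+)/f''(\mu_-)$, so their product is at least $r$. For $|\mu|^{3/2}$
both equal $\sqrt r$. Apply Theorem~\ref{T:price}.
\end{proof}

\subsection{The Poisson criterion on overdispersed counts}

The next example shows that the term $I_2$ cannot be left out of \eqref{E:If}.

\begin{theorem}\label{T:pair}
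Let the data be negative binomial and let $f(\mu)=\mu\log\mu-\mu$. Take $m=n$,
$\varepsilon<A^{-2}$,
\[
  M_0=\begin{pmatrix}1&2&3\\2&A&1\\3&1&2A\end{pmatrix},\qquad
  p=q=(1-2A^{-2},\,A^{-2},\,A^{-2}).
\]
There are absolute constants $c_0,C_0>0$ such that, for all large $A$,
\[
  I_*\ge c_0,\qquad I_1\ge\frac{c_0}{\log A},\qquad I_f=I_2\le\frac{C_0}{A}.
\]
For any $\xi>0$, if $A$ is a large enough constant and $\nu=\sqrt A\log n$, then
the following hold with probability tending to one. The correct likelihood
recovers every label. Changing any one true label strictly decreases the Poisson
criterion. The maximizer of the Poisson criterion has $N\ge n^{1-\xi}$.
\end{theorem}

In this example, the Kernighan--Lin procedure of \cite{FP}, started at the
truth, proposes no change and stops. A search that succeeded in finding the
global maximum would introduce $n^{1-\xi}$ errors.

\section{Discussion}\label{S:discussion}

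For the models studied here, the choice of $f$ has no effect on consistency, but
it changes the error exponent and the exact recovery threshold by a worst-case
factor of order $R$. It can also change the way errors arise: under exponential
tails, an analysis of one label at a time may give the wrong threshold.

These are limits on the criteria \eqref{E:F}. They do not apply to procedures
that estimate the distribution of the entries, such as that of \cite{XJL}. We
have counted row and column errors together, so we do not obtain a separate
exponent for the easier of the two sides. We have not optimized the constant
$15$ in Theorem~\ref{T:ls}, and for smaller $R$ we have only the bounds of
Theorem~\ref{T:price}.

\appendix
\section{Proofs}\label{A:proofs}

In Sections~\ref{A:prelim}--\ref{A:lower}, inequalities are asserted for all
large $n$. The constant $C$ may change from line to line. It does not depend on
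$n$ or on the small parameter $\eta\le1$ introduced below. For Bernoulli
entries, \eqref{E:cgf} holds with ``$\le$'' for every $t$, and with an error
$o(\rho)$ for fixed $t$. In all cases, when $\theta_{ab}+t$ stays in a compact
subset of $\Theta$,
\begin{equation}\label{E:large}
  \E\bigl[e^{tX_{ij}}\one(|X_{ij}|>1)\bigr]
  \le\E\bigl[X_{ij}^2e^{tX_{ij}}\bigr]\le C\rho .
\end{equation}
We call a cell \emph{large} if $|X_{ij}|>1$.

\subsection{Preliminaries}\label{A:prelim}

Let $D_f(\lambda,\mu)=f(\lambda)-f(\mu)-f'(\mu)(\lambda-\mu)$.

\begin{lemma}\label{L:shape}
For each row or column type $\sigma$, the function $\phi_\sigma$ vanishes at
zero and is strictly concave on the interval $[0,\bar s)$ where it is finite. It
has a maximizer $s_\sigma\in(0,\bar s)$. If $I_2<I_1$, then any types attaining
$I_2$ satisfy $s_{\sigma\tau}<\min\{s_\sigma,s_\tau\}$ and
$I_2=\phi_\sigma(s_{\sigma\tau})+\phi_\tau(s_{\sigma\tau})$.
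\end{lemma}

\begin{proof}
Take a row type and put $w_b=f'(\mu_{a'b})-f'(\mu_{ab})$. Some $w_b$ is nonzero,
which gives strict concavity, and
$\phi_\sigma'(0)=\sum_bq_bD_f(\mu_{ab},\mu_{a'b})>0$. If $\bar s<\infty$, then
$\phi_\sigma\to-\infty$ at $\bar s$. If $\bar s=\infty$, then for large $s$
every $\theta_{ab}+sw_b$ with $w_b\ne0$ has passed $\theta_{a'b}$. Then
$w_b\psi'(\theta_{ab}+sw_b)\ge w_b\mu_{a'b}$ for all $b$, so
$\phi_\sigma'(s)\le-\sum_bq_bD_f(\mu_{a'b},\mu_{ab})<0$. Either way there is an
interior maximizer. Columns are treated in the same way.

Both $\phi_\sigma$ and $\phi_\tau$ increase up to $\min\{s_\sigma,s_\tau\}$,
where their sum is at least $I_1$. This gives the last claim.
\end{proof}

The lemma shows that $0<I_f<\infty$, and that $I_f=I_1$ when $\theta_+=\infty$.

For an array $z=(\alpha_{kl},\beta_{kl})\in\mathbb R^{2KL}$, define
\[
  H_z(g,h)=\sum_{i,j}(\alpha_{g_ih_j}X_{ij}-\rho\beta_{g_ih_j}).
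\]
The array \emph{fitted} to a labelling has $\alpha_{kl}=f'(\bar X_{kl}/\rho)$
and $\beta_{kl}=\beta(\bar X_{kl}/\rho)$. We use it only when these arguments
are near $\cM$. A convex function lies above its tangents, so for any fitted
array $z$,
\begin{equation}\label{E:tangent}
  \rho mn\,F(g,h)\ge H_z(g,h),\qquad
  \text{with equality if $z$ is fitted to $(g,h)$.}
\end{equation}
Hence, if $\hat z$ is fitted to $(\hat g,\hat h)$, then $(\hat g,\hat h)$
maximizes $H_{\hat z}$ over $\cJ_\varepsilon$. Let $\cB_\eta$ be the cube of
half-width $\eta$ centred at the array $(f'(\mu_{kl}),\beta(\mu_{kl}))$.

The next lemma is the consistency argument of \cite{BC,FP}, with an exponential
bound on the failure probability.

\begin{lemma}\label{L:consistent}
For each $\eta>0$ there are $\eta'\in(0,\eta)$, $\kappa>0$ and an event $\cE$
with $\Pr(\cE^c)\le e^{-\kappa\nu n}$ on which the following hold. Every
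labelling that differs from $(c,d)$ in at most $\eta'n$ places has its fitted
array in $\cB_\eta$. Every maximizer of $F$ has $N\le\eta'n$.
\end{lemma}

\begin{proof}
Let $\cE$ be the event that
$|\sum_{i\in S,j\in T}(X_{ij}-\E X_{ij})|\le\zeta\rho mn$ for all sets $S$ of
rows and $T$ of columns. For small $|t|$ we have
$\log\E e^{t(X_{ij}-\E X_{ij})}\le C\rho t^2$. So for small $\zeta>0$,
$\Pr(\cE^c)\le2^{m+n+1}\exp(-\zeta^2\rho mn/C)$. This has the required form
because $\nu\to\infty$.

On $\cE$, a labelling with at most $\eta'n$ errors has
$|\bar X_{kl}/\rho-\mu_{kl}|\le C(\eta'+\zeta)$. The first claim follows for
small $\eta'$ and $\zeta$. Fix such an $\eta'$.

If no $\zeta$ gave the second claim, there would be a sequence of matrices in
$\cE$, with $n\to\infty$ and $\zeta\to0$, whose maximizers have $N>\eta'n$. Pass
to a subsequence on which the proportion of rows with class $a$ and label $k$
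tends to $P_{ak}$, and the corresponding column proportion tends to $Q_{bl}$.
Write $P_{\cdot k}$ and $Q_{\cdot l}$ for the column sums, which are at least
$\varepsilon$. Since $F(\hat g,\hat h)\ge F(c,d)$,
\[
  \sum_{k,l}P_{\cdot k}Q_{\cdot l}\,
  f\Bigl(\frac{\sum_{a,b}P_{ak}Q_{bl}\mu_{ab}}{P_{\cdot k}Q_{\cdot l}}\Bigr)
  \ge\sum_{a,b}p_aq_bf(\mu_{ab}).
\]
This forces equality in Jensen's inequality for each $(k,l)$, so $\mu_{ab}$ is
constant on $\{(a,b):P_{ak}Q_{bl}>0\}$. If $P_{ak}P_{a'k}>0$, it follows that
rows $a$ and $a'$ of $M_0$ agree, so $a=a'$. Thus $P$ is a diagonal matrix with
permuted columns, and likewise $Q$. This contradicts $N>\eta'n$.
\end{proof}

A \emph{move} $\cC$ is a set of rows and columns together with a wrong label for
each member. Its \emph{gain} $\Delta_z(\cC)$ is the change in $H_z$ when it is
applied to $(c,d)$. For a row $i$ of type $(a,a')$ and a column $j$ of type
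$(b,b')$, put
\[
  J_{ij}=(\alpha_{a'b'}-\alpha_{a'b}-\alpha_{ab'}+\alpha_{ab})\,
         X_{ij}\one(|X_{ij}|\le1)
        -\rho(\beta_{a'b'}-\beta_{a'b}-\beta_{ab'}+\beta_{ab}).
\]
Let $J_z(\cC,\cC')$ be the sum of $J_{ij}$ over the rows of $\cC$ and the
columns of $\cC'$. If $\cC_1,\cC_2,\dots$ are disjoint moves and no large cell
joins two of them, then comparing cell by cell gives
\begin{equation}\label{E:split}
  \Delta_z\Bigl(\bigcup_u\cC_u\Bigr)
  =\sum_u\Delta_z(\cC_u)+\sum_{u\ne u'}J_z(\cC_u,\cC_{u'}).
\end{equation}
Note that $J_z(\cC,\cC')=J_z(\cD,\cD)$, where $\cD$ consists of the rows of
$\cC$ and the columns of $\cC'$.

\begin{lemma}\label{L:interaction}
Fix $\delta,B>0$ and let
\[
  W=\max_{z\in\cB_\eta}\ \max_{|\cD|\le2\eta n}
    \bigl(|J_z(\cD,\cD)|-\delta\nu|\cD|/4\bigr)_+ .
\]
For all small enough $\eta$, we have $\E W\le ne^{-B\nu}$.
\end{lemma}

\begin{proof}
By convexity, the maximum over $z$ is attained at one of the $2^{2KL}$ corners
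of the cube. Fix a corner and a move $\cD$ of size $k$. The $J_{ij}$ are
independent and bounded. By \eqref{E:large} with $t=0$, both $|\E J_{ij}|$ and
$\E J_{ij}^2$ are at most $C\rho$. Hence
$\E e^{\pm tJ_{ij}}\le e^{C_t\rho}$ for every fixed $t$.

Take $t=4(B+3)/\delta$ and $\eta\le1/(2C_t)$, so that $C_t\rho k^2\le\nu k$.
Then
\[
  \E e^{tW}\le1+2^{2KL+1}\sum_{k\ge1}\binom{m+n}{k}(K+L)^ke^{-(B+2)\nu k}
  \le\bigl(1+e^{-(B+1)\nu}\bigr)^{m+n}.
\]
The result follows from $\E W\le t^{-1}\log\E e^{tW}$.
\end{proof}

From now on, we permute the labels of $(\hat g,\hat h)$ so as to attain $N$. We
write $\hat\cC$ for the move of size $N$ that takes $(c,d)$ to
$(\hat g,\hat h)$.

\subsection{Upper bound on the number of errors}

We split $\hat\cC$ into pieces connected by large cells and count the pieces, as
in a Peierls argument. Fix $\xi>0$.

\paragraph{Choice of the Chernoff parameter.}
Given a nonempty set of types, let $s^\circ$ be the smallest of the numbers
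$s_\sigma$, $s_\tau$ and $s_{\sigma\tau}$ formed from them. All of their
functions $\phi$ are strictly increasing on $[0,s^\circ]$. If $s^\circ$ is the
maximizer for one type, then that function is at least $I_1$ at $s^\circ$.
Otherwise $s^\circ=s_{\sigma\tau}$ for some pair, and
$\phi_\sigma(s^\circ)+\phi_\tau(s^\circ)\ge I_2$.

Choose $s$ slightly below $s^\circ$. There are finitely many sets of types, so
there is a $\kappa_1>0$ with the following property. For any move $\cC$ of size
$k\ge1$, with $s$ chosen for its set of types,
\begin{equation}\label{E:sum}
  \sum_{v\in\cC}\phi_{\mathrm{type}(v)}(s)\ge I_f-\xi+\kappa_1(k-2)_+ .
\end{equation}

\paragraph{Connected moves.}
Call a move \emph{connected} if the large cells between its rows and its columns
connect all its members. Moves of size one are connected. Fix a move of size
$k\le\eta n$, a spanning tree $T$ on it whose edges are cells, and
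$z\in\cB_\eta$. For small $\eta$,
\begin{equation}\label{E:tree}
  \E\bigl[e^{s\Delta_z(\cC)}\one(\text{all cells of $T$ are large})\bigr]
  \le(C\rho)^{k-1}\exp\Bigl\{-\nu\sum_{v\in\cC}\phi_{\mathrm{type}(v)}(s)
  +(C\eta+o(1))\nu k\Bigr\},
\end{equation}
uniformly in the move.

To see this, factor the expectation over cells. Since $s<s^\circ$, all tilted
parameters stay in a compact subset of $\Theta$. A cell with exactly one of its
row and its column in $\cC$ contributes at most
$\exp\{-\rho\phi(s;\lambda,\mu)+C\rho\eta\}$, where $\lambda$ and $\mu$ are the
parameters of its old and new blocks. A cell with both in $\cC$ contributes at
most $e^{C\rho}$, and at most $C\rho$ if it belongs to $T$, by \eqref{E:large}.
There are at most $k^2\le\eta nk$ cells of this second kind. Their factors
$e^{C\rho}$, and their omission from the row and column sums, change the
exponent by at most $C\eta\nu k$. The term $o(1)$ accounts for the convergence
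in (A2).

Choose $\delta$, and then $\eta$, so small that
$2s\delta+C\eta<\min\{\xi,\kappa_1/2\}$ for each of the values of $s$. The
number of pairs $(\cC,T)$ of size $k$ is at most
$\binom{m+n}{k}(K+L)^kk^{k-2}\le(Cn)^k$. Define
\[
  Y=\sum_{z\text{ a corner of }\cB_\eta}\
    \sum_{\substack{\cC\text{ connected}\\1\le|\cC|\le\eta n}}
    \bigl(\Delta_z(\cC)+2\delta\nu|\cC|\bigr)_+ .
\]
Using $x_+\le e^{sx}/s$ together with \eqref{E:sum} and \eqref{E:tree}, we get
\[
  \E Y\le Cn\sum_{k\ge1}(C\nu)^{k-1}
   e^{-\nu\{I_f-3\xi+\kappa_1(k-2)_+/2\}}
  \le ne^{-\nu(I_f-4\xi)}.
\]

\paragraph{Conclusion.}
Take $\eta$ small enough for Lemma~\ref{L:interaction} with $B=I_f$ as well. On
$\cE$ we have $\hat z\in\cB_\eta$, and $\Delta_{\hat z}(\hat\cC)\ge0$ by
\eqref{E:tangent}. Apply \eqref{E:split} to the connected components $\cC_u$ of
$\hat\cC$.

To bound the cross terms, toss a fair coin for each component. Let $\cD$ consist
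of the rows of the components that show heads and the columns of those that show
tails. Then $\sum_{u\ne u'}J_{\hat z}(\cC_u,\cC_{u'})$ is four times the average
of $J_{\hat z}(\cD,\cD)$ over the tosses, so it is at most $4W+\delta\nu N$.
Therefore, on $\cE$,
\[
  \delta\nu N\le4W+\sum_u\bigl\{\Delta_{\hat z}(\cC_u)+2\delta\nu|\cC_u|\bigr\}
  \le4W+Y,
\]
where the last step uses the linearity of $\Delta_z$ in $z$. Off $\cE$ we use
$N\le m+n$. This gives $\E N\le ne^{-\nu(I_f-5\xi)}$. Since $\xi$ is arbitrary,
we have the upper bound in \eqref{E:rate}. Markov's inequality then gives part
(a) of Theorem~\ref{T:exponent} and the upper bound in part (b).

For part (c), let $\cC$ be a move of size one, and let $z$ be fitted to the
labelling it produces. On $\cE$ we have $z\in\cB_\eta$, and by
\eqref{E:tangent} the change in $\rho mnF$ is at most $\Delta_z(\cC)$. Apply
\eqref{E:tree} with $k=1$ at each corner, with $s$ close to the maximizer for
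the type of $\cC$. The probability that some single change fails to decrease $F$
is at most $ne^{-\nu(I_1-o(1))}+\Pr(\cE^c)$, which tends to zero.

\subsection{Lower bound on the number of errors}\label{A:lower}

\begin{lemma}\label{L:family}
For each $\xi>0$ there is a $\delta>0$ and a random family $\cA$ of at most
$\lceil n/\nu^2\rceil$ disjoint moves, each of size one or two, such that
\[
  \E|\cA|\ge ne^{-\nu(I_f+\xi)},\qquad
  \Var|\cA|\le\E|\cA|+o(1)(\E|\cA|)^2 .
\]
For all small enough $\eta$, every $\cC\in\cA$ has $\Delta_z(\cC)\ge\delta\nu$
for all $z\in\cB_\eta$.
\end{lemma}

\begin{proof}
We first define a tilted event for one row. Fix a row type $\sigma=(a,a')$, a
value $s>0$ at which $\phi_\sigma$ is finite, and a set $T_0$ of $o(n)$ columns.
For a row $i$ of class $a$, let $S_{ib}$ be the sum of its entries in the
columns of class $b$ outside $T_0$. Tilt these entries exponentially by $sw_b$,
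with $w_b$ as in Lemma~\ref{L:shape}. Under the tilted law, $S_{ib}$ has mean
$\nu\{q_b\psi'(\theta_{ab}+sw_b)+o(1)\}$ and variance $O(\nu)$.

Let $U_i$ be the event that every $S_{ib}$ is within $\nu^{3/4}$ of its tilted
mean. Its tilted probability tends to one. Evaluating the likelihood ratio on it
gives
\begin{equation}\label{E:tilt}
  \Pr(U_i)=\exp\bigl[-\nu\{\phi_\sigma(s)-s\phi_\sigma'(s)+o(1)\}\bigr].
\end{equation}
On $U_i$, for any $z\in\cB_\eta$, the cells of row $i$ outside $T_0$ contribute
at least
\begin{equation}\label{E:tiltgain}
  \nu\{-\phi_\sigma'(s)-C\eta-o(1)\}
\end{equation}
to the gain from relabelling $i$ as $a'$. For a column type and an excluded set
$S_0$ of $o(n)$ rows, define $U_j'$ in the same way.

\emph{Case $I_f=I_1$.} We treat the case in which a row type $\sigma$ attains
$I_1$; columns are the same. Take $T_0$ empty. Take $s$ slightly above
$s_\sigma$, so that $\phi_\sigma'(s)<0$ and
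$\phi_\sigma(s)-s\phi_\sigma'(s)<I_1+\xi$. Fix $\lceil n/\nu^2\rceil$ rows of
class $a$, and let $\cA$ consist of the relabellings of those for which $U_i$
occurs. Then $|\cA|$ is binomial, and the claims hold with
$\delta=-\phi_\sigma'(s)/2$.

\emph{Case $I_2<I_1$.} Let $\sigma=(a,a')$ and $\tau=(b,b')$ attain $I_2$. Put
$s=s_{\sigma\tau}$ and $w=f'(\mu_{a'b'})-f'(\mu_{ab})$. By
Lemma~\ref{L:shape}, $s$ is finite, $w>0$, $sw=\theta_+-\theta_{ab}$, and both
$\phi_\sigma'(s)$ and $\phi_\tau'(s)$ are positive. Set
\[
  \delta=\frac{\xi}{4s},\qquad
  x=\frac{\phi_\sigma'(s)+\phi_\tau'(s)+2\delta}{w}.
\]
Fix a set $S_0$ of rows of class $a$ and a set $T_0$ of columns of class $b$,
each of size $\lceil n/\nu^2\rceil$. For $(i,j)\in S_0\times T_0$, put the move
that labels $i$ as $a'$ and $j$ as $b'$ into $\cA$ if
\begin{enumerate}
\item[(i)] $U_i$ and $U_j'$ occur and $X_{ij}\ge x\nu$; and
\item[(ii)] no other cell of $S_0\times T_0$ in row $i$ or column $j$ is large,
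and the sums $\sum_{j'\in T_0\setminus\{j\}}X_{ij'}$ and
$\sum_{i'\in S_0\setminus\{i\}}X_{i'j}$ lie in $[-1,1]$.
\end{enumerate}
These moves are disjoint by (ii), because $x\nu>1$. By \eqref{E:tiltgain} and
(ii), each has gain at least
$\nu\{wx-\phi_\sigma'(s)-\phi_\tau'(s)-C\eta-o(1)\}\ge\delta\nu$.

The events $U_i$, the events $U_j'$ and the entries in $S_0\times T_0$ are
mutually independent. Let $\pi$ be the probability of (i). By \eqref{E:tilt} and
(A4),
\[
  \pi\ge\rho\exp\bigl[-\nu\{\phi_\sigma(s)+\phi_\tau(s)+2s\delta+o(1)\}\bigr]
  =\rho\,e^{-\nu(I_2+\xi/2+o(1))}.
\]
Condition (ii) is independent of (i). It involves at most $2n/\nu^2$ cells, so
it fails with probability $O(1/\nu)$, by \eqref{E:large} and Chebyshev's
inequality. Hence $\E|\cA|=(1-o(1))|S_0||T_0|\pi$. Since
$|S_0||T_0|\rho\ge n/\nu^3$, the bound on the mean follows.

Two candidate moves that share a row or a column cannot both be in $\cA$. Two
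disjoint ones are both in $\cA$ with probability at most $\pi^2$. So
$\E[|\cA|(|\cA|-1)]\le(|S_0||T_0|\pi)^2$, which gives the bound on the variance.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{T:exponent}]
Take $\xi<1$, and let $\cA$ and $\delta$ be as in Lemma~\ref{L:family}. Take
$\eta$ small enough for that lemma and for Lemma~\ref{L:interaction} with
$B=I_f+2$. Require also that every labelling with at most $2\eta n$ errors lies
in $\cJ_\varepsilon$.

Let $\deg v$ be the number of large cells in the row or column $v$, and put
$W'=\sum_v(\deg v-\nu^2)_+$. By \eqref{E:large}, $\E e^{\deg v}\le e^{C\nu}$.
Thus $\E W'\le(m+n)e^{C\nu-\nu^2}\le ne^{-B\nu}$.

Work on $\cE$. Discard from $\cA$ each move that meets $\hat\cC$ or is joined to
it by a large cell. This removes at most $(1+\nu^2)N+W'$ moves. Call the
remaining family $\cA'$. Since $(\hat g,\hat h)$ maximizes $H_{\hat z}$, each
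$\cC\in\cA'$ satisfies
$\Delta_{\hat z}(\hat\cC\cup\cC)\le\Delta_{\hat z}(\hat\cC)$. By
\eqref{E:split},
\[
  \delta\nu\le\Delta_{\hat z}(\cC)
  \le-J_{\hat z}(\cC,\hat\cC)-J_{\hat z}(\hat\cC,\cC).
\]
Sum this over $\cA'$. The right side becomes a sum of two terms of the form
$-J_{\hat z}(\cD,\cD)$, for moves of total size at most
$2|\cA'|+N\le2\eta n$. Hence
$\delta\nu|\cA'|\le2W+\delta\nu(2|\cA'|+N)/4$. Adding back the discarded moves,
\begin{equation}\label{E:lower}
  |\cA|\le(2+\nu^2)N+W+W'\qquad\text{on }\cE .
\end{equation}
The quantities $\E W$, $\E W'$ and $n\Pr(\cE^c)$ are all $o(\E|\cA|)$. Taking
expectations gives $\E N\ge ne^{-\nu(I_f+2\xi)}$, which completes the proof of
\eqref{E:rate}.

Under the hypothesis of (b), $\E|\cA|\to\infty$ when $\xi$ is small. Then
$|\cA|/\E|\cA|\to1$ in probability, and \eqref{E:lower} gives
$N\ge ne^{-\nu(I_f+2\xi)}$ with probability tending to one. This proves (b).
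\end{proof}

\subsection{Proof of Theorem~\ref{T:price}}\label{A:price}

\paragraph{Upper bound.}
Multiplying $f$ by a positive constant does not change $I_f$, so assume that
$1\le f''V\le R$ on $\cM$. Fix $\lambda,\mu\in\cM$. For $x\in[0,1]$ put
\[
  \theta_x=(1-x)\theta(\lambda)+x\theta(\mu),\qquad
  \Psi(x)=\psi(\theta_x),\qquad
  \omega(x)=(f''V)(\psi'(\theta_x)).
\]
Since $\beta'(\mu)=\mu f''(\mu)$, a change of variables gives
\[
  f'(\mu)-f'(\lambda)=(\theta_1-\theta_0)\int_0^1\omega,\qquad
  \beta(\mu)-\beta(\lambda)=\int_0^1\omega\Psi' .
\]
Let $0\le s\le1/R$, so that $v=s\omega$ takes values in $[0,1]$. The tilted
parameter in \eqref{E:phi} then lies between $\theta_0$ and $\theta_1$. In
particular, $s_{\sigma\tau}>1/R$ for all types. Also
\[
  \phi(s;\lambda,\mu)=\int_0^1v\Psi'-\Psi\Bigl(\int_0^1v\Bigr)+\Psi(0).
\]
Substitute $\Psi(x)=\Psi(0)+x\Psi'(0)+\int_0^1(x-y)_+\Psi''(y)\,dy$. The affine
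part cancels, and the coefficient of $\Psi''(y)$ is
$\int_y^1v-(\int_0^1v-y)_+$. Thus
\begin{equation}\label{E:kernel}
  \phi(s;\lambda,\mu)
  =\int_0^1\min\Bigl\{\int_y^1v,\ \int_0^y(1-v)\Bigr\}\Psi''(y)\,dy .
\end{equation}
The same formula with $v\equiv t$ gives $\phi^*(t;\lambda,\mu)$ for
$t\in[0,1]$.

Given $t\in[0,1]$, choose $s=t/(1-t+tR)\le1/R$. Then $v\ge s\ge t/R$ and
$1-v\ge1-sR\ge(1-t)/R$. By \eqref{E:kernel},
\begin{equation}\label{E:compare}
  \phi(s;\lambda,\mu)\ge R^{-1}\phi^*(t;\lambda,\mu)\ge0
  \qquad\text{for all }\lambda,\mu\in\cM .
\end{equation}
Each function $\phi^*_\sigma$ or $\phi^*_\tau$ is concave and vanishes at $0$
and $1$, so its maximizer lies in $(0,1)$. Taking $t$ to be that maximizer gives
$I_1\ge I_1^*/R$. For a pair of types, use the $s$ obtained from the row type.
It is below $s_{\sigma\tau}$, and $\phi_\tau(s)\ge0$ by \eqref{E:compare}, so
$I_2\ge I_1^*/R$ as well. With $f=\psi^*$ and $R=1$ this shows that
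$I_*=I_1^*$. For general $f$ it shows that $I_f\ge I_*/R$.

\paragraph{Lower bound.}
Take distinct interior points $\mu_1,\mu_2$ of $\cM$. Put
$\omega_b=(f''V)(\mu_b)$ and $x_b=\{V(\mu_b)/\omega_b\}^{1/2}$. Let
$p=q=(1/2,1/2)$ and $\gamma=1$, and let $M_0$ have rows $(\mu_1,\mu_2)$ and
$(\mu_1+ux_1,\mu_2+ux_2)$. For the row type $\sigma=(1,2)$, Taylor expansion
gives, as $u\to0$,
\[
  u^{-2}\phi_\sigma(s)\to\frac{2s-s^2(\omega_1+\omega_2)}4,\qquad
  u^{-2}\phi^*_\sigma(t)\to\frac{t(1-t)}4
    \Bigl(\frac1{\omega_1}+\frac1{\omega_2}\Bigr).
\]
The functions are concave and their limits have unique maximizers, so the maxima
converge. Chernoff information is symmetric in the two rows, and that between
the two columns stays bounded away from zero. Therefore
\[
  I_f\le\frac{u^2(1+o(1))}{4(\omega_1+\omega_2)},\qquad
  I_*=\frac{u^2(1+o(1))}{16}\Bigl(\frac1{\omega_1}+\frac1{\omega_2}\Bigr).
\]
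It follows that $\Pi(f)\ge(\omega_1+\omega_2)^2/(4\omega_1\omega_2)$. By
continuity of $f''V$, we can let $\omega_2/\omega_1$ approach $R$.

\paragraph{Sharpness of the upper bound.}
Let $\psi(\theta)=-\log(1-e^\theta)$, which is positive and increasing, and fix
$\zeta\in(0,1/4)$. Choose $f$ so that $f''V$, as a function of $\theta$, is
continuous with values in $[1,R]$, equals $R$ for $\theta\le-2\zeta$, and equals
$1$ for $\theta\ge-\zeta$. This $f$ extends continuously to $\mu=0$ and
satisfies (A5).

For $0<u<\zeta$, let $\lambda=\psi'(-1)$, $\mu=\psi'(-u)$ and
$\cM=[\lambda,\mu]$. Let $M_0$ have rows $(\lambda,\lambda)$ and
$(\lambda,\mu)$, with $p=q=(1/2,1/2)$ and $\gamma=1$. Then
\[
  2I_*=\max_t\phi^*(t;\lambda,\mu)\ge\phi^*(1-\zeta;\lambda,\mu)
  \ge(1-\zeta)\psi(-u)-\psi(-\zeta).
\]
On the other hand, $f'(\mu)-f'(\lambda)\ge R(1-2\zeta)$, so
$\phi(s;\lambda,\mu)$ is finite only if $s<1/\{R(1-2\zeta)\}$. Since $\psi$ is
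increasing, $\phi(s;\lambda,\mu)\le s\{\beta(\mu)-\beta(\lambda)\}$. Hence
\[
  2I_f\le\frac{\beta(\mu)-\beta(\lambda)}{R(1-2\zeta)}
  \le\frac{R\psi(-\zeta)+\psi(-u)}{R(1-2\zeta)} .
\]
As $u\to0$ we have $\psi(-u)\to\infty$, so
$\liminf I_*/I_f\ge R(1-\zeta)(1-2\zeta)$. Now take $\zeta$ small. \qed

\subsection{Proof of Theorem~\ref{T:ls}}

Here $\theta_+=\infty$, so $I_f=I_1$. Put $s=1/(\mu_-+\mu_+)$ and
$v=1/(1+R)\le1/16$, and note that $4v(1-v)=4R/(1+R)^2$. In view of
Theorem~\ref{T:price}, it is enough to show that
\begin{equation}\label{E:lsgoal}
  \phi(s;\lambda,\mu)\ge4v(1-v)\,\phi^*(t;\lambda,\mu)
  \qquad\text{for all }\lambda,\mu\in\cM,\ t\in[0,1].
\end{equation}
We may assume $\lambda\ne\mu$. Let $x=s\lambda$ and $y=s\mu$, which lie in
$[v,1-v]$. With $\chi(u)=2(e^u-1-u)/u^2$, formula \eqref{E:phi} gives
\[
  s\phi(s;\lambda,\mu)=\tfrac12(y-x)^2\{1-x\chi(y-x)\},\qquad
  s\phi^*(t;\lambda,\mu)=(1-t)x+ty-x^{1-t}y^t .
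\]

Write $y/x=e^{2z}$ and $r=(\sinh z)/z$, so that $1\le r\le\cosh z$. With
$w=(2t-1)z$,
\[
  \frac{s\phi^*(t;\lambda,\mu)}{\sqrt{xy}}=\cosh z+rw-e^w
  \le\cosh z+r\log r-r
  \le\cosh z-1+\tfrac12(r-1)^2\le\tfrac12\sinh^2z .
\]
Since $(y-x)^2=4xy\sinh^2z$, this says that $s\phi^*\le(y-x)^2/(8\sqrt{xy})$.
Thus \eqref{E:lsgoal} follows from
\begin{equation}\label{E:elementary}
  \sqrt{xy}\,\{1-x\chi(y-x)\}\ge v(1-v).
\end{equation}

Suppose that $y>x$. The function $\chi$ is convex, with $\chi(0)=1$ and
$\chi(1)<3/2$, so $x\chi(y-x)\le x+(y-x)/2$. The left side of
\eqref{E:elementary} is then at least $\sqrt{xy}\{1-(x+y)/2\}$. This function is
log-concave on $[v,1-v]^2$, so its minimum is at a corner. Its corner values are
$v(1-v)$ and $\frac12\sqrt{v(1-v)}\ge v(1-v)$.

Suppose that $y<x$. For $u\in(0,1]$ we have
$\chi(-u)\le1-u/3+u^2/12\le1-u/4$. The left side of \eqref{E:elementary} is then
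at least $\sqrt{xy}\{1-x+x(x-y)/4\}$. This is log-concave in $y\in[v,x]$, so it
suffices to check the two endpoints. At $y=x$ it equals $x(1-x)\ge v(1-v)$. At
$y=v$ we need
\[
  \sqrt x\,\{1-x+x(x-v)/4\}\ge\sqrt v\,(1-v),
\]
and the right side is at most $15/64$. For $x\in[v,1/2]$, the left side is at
least $\sqrt x(1-x)\ge\min\{\sqrt v(1-v),2^{-3/2}\}$, by log-concavity. For
$x\in[1/2,1]$, it is at least $\sqrt x(1-x/2)^2-1/64\ge1/4-1/64=15/64$, again by
log-concavity. This proves \eqref{E:elementary}. \qed

\subsection{Proof of Theorem~\ref{T:pair}}

The model is symmetric in rows and columns, so for $I_*$ and $I_1$ we need only
consider row types. The first column of $M_0$ has distinct entries that do not
depend on $A$, and its weight tends to one. Since $\phi^*\ge0$ on $[0,1]$, this
gives $I_*\ge c_0$.

For this family and this criterion, \eqref{E:phi} reads
\[
  \phi(s;\lambda,\mu)=s(\mu-\lambda)
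  +\log\bigl[1-\lambda\{(\mu/\lambda)^s-1\}\bigr].
\]
Take $s=1/(20\log A)$, and let $\lambda,\mu$ be two entries in one column of
$M_0$. If $\mu<\lambda$, the logarithm is positive. If $\mu>\lambda$, then
$\lambda\le3$ and $(\mu/\lambda)^s\le e^{1/10}$, so the logarithm is at least
$-\log2$. Hence the second and third columns together contribute at least
$-2A^{-2}(2A+1)$ to $\phi_\sigma(s)$. The first column contributes
$s\{D_f(\lambda,\mu)+o(1)\}$ as $A\to\infty$, for some distinct
$\lambda,\mu\in\{1,2,3\}$. Therefore $I_1\ge c_0/\log A$.

Now take the row type $\sigma=(2,3)$ and the column type $\tau=(2,3)$. The shared
entry moves from the block with parameter $A$ to the block with parameter $2A$,
so
\[
  s_{\sigma\tau}=\frac{\log(1+1/A)}{\log2}\le\frac2A .
\]
Also
$\phi_\sigma'(0)=\phi_\tau'(0)\le D_f(2,3)+A^{-2}\{D_f(A,1)+D_f(1,2A)\}$, which
is bounded in $A$. By concavity,
$I_2\le2s_{\sigma\tau}\phi_\sigma'(0)\le C_0/A$. For large $A$ this is less than
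$I_1$.

Finally, let $\nu=\sqrt A\log n$. For large $A$ we have $\sqrt A\,I_*>1$,
$\sqrt A\,I_1>1$ and $\sqrt A\,I_f<\min\{\xi,1\}$. The three assertions follow
from parts (a), (c) and (b) of Theorem~\ref{T:exponent}. \qed

\begin{thebibliography}{99}

\bibitem{ABH} E.~Abbe, A.~S. Bandeira and G.~Hall (2016). Exact recovery in the
stochastic block model. \emph{IEEE Trans. Inform. Theory} 62.

\bibitem{AS} E.~Abbe and C.~Sandon (2015). Community detection in general
stochastic block models: fundamental limits and efficient algorithms for
recovery. \emph{Proc. FOCS}.

\bibitem{BDGMM} A.~Banerjee, I.~Dhillon, J.~Ghosh, S.~Merugu and D.~S. Modha
(2007). A generalized maximum entropy approach to Bregman co-clustering and
matrix approximation. \emph{J. Mach. Learn. Res.} 8.

\bibitem{BC} P.~J. Bickel and A.~Chen (2009). A nonparametric view of network
models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci.
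USA} 106.

\bibitem{BG} P.~Boroumand and A.~Guill\'en i F\`abregas (2022). Mismatched
binary hypothesis testing: error exponent sensitivity. \emph{IEEE Trans. Inform.
Theory} 68.

\bibitem{DGMS} S.~Dhara, J.~Gaudio, E.~Mossel and C.~Sandon (2021). Spectral
recovery of binary censored block models. arXiv:2107.06338.

\bibitem{DFF} M.~Dreveton, F.~Fernandes and D.~Figueiredo (2023). Exact recovery
and Bregman hard clustering of node-attributed stochastic block model.
\emph{Proc. NeurIPS}.

\bibitem{FP} C.~Flynn and P.~Perry (2012). Profile likelihood biclustering.
arXiv:1206.6927.

\bibitem{LWY} B.~Liu, J.~Wang and M.-C. Yue (2026). Optimal community recovery
by spectrally initialized variational EM in general stochastic block models.
arXiv:2610.04376.

\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly (2016). Consistency thresholds for
the planted bisection model. \emph{Electron. J. Probab.} 21.

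\bibitem{Tukey} J.~W. Tukey (1948). Approximate weights. \emph{Ann. Math.
Statist.} 19.

\bibitem{XJL} M.~Xu, V.~Jog and P.-L. Loh (2020). Optimal rates for community
estimation in the weighted stochastic block model. \emph{Ann. Statist.} 48.

\bibitem{YP} S.-Y. Yun and A.~Proutiere (2016). Optimal cluster recovery in the
labeled stochastic block model. \emph{Proc. NeurIPS}.

\bibitem{ZZ} A.~Y. Zhang and H.~H. Zhou (2016). Minimax rates of community
detection in stochastic block models. \emph{Ann. Statist.} 44.

\bibitem{ZA} Z.~Zhou and A.~A. Amini (2018). Optimal bipartite network
clustering. arXiv:1803.06031.

\end{thebibliography}
\end{document}
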